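\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\DeclareMathOperator{\spn}{sp}

\begin{document}

\title{The Gain Index Policy: A Short Proof of Discounted Asymptotic Optimality from Equilibrium, and a Correction for Average Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the gain index policy, which Chen and Liew introduced for scheduling $M$ Markov sources over $m$ channels. They state that it is asymptotically optimal as $M\to\infty$ with $m/M$ fixed in two cases: for discounted cost, when the system starts from the equilibrium of the optimal relaxed policy, and for average cost, from any initial state. We prove the discounted statement in their setting, with an explicit rate, from one counting inequality and one variance bound. We then show that the average cost statement is false as stated. For two classes of sources with reliable channels, all initially fresh, the policy costs $28/27$ times the optimum for arbitrarily large $M$. Finally, the same counting inequality proves the average cost statement when ties are broken in a stationary way and the policy forgets its initial state. The latter condition follows from a boundedness property that the original proof takes for granted.
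\end{abstract}

\section{Introduction}
A monitor that tracks many Markov sources over few channels must decide in each slot which sources to hear. The uncertainty of information (UoI) \cite{CLS} of a source is the entropy of its current state given the last value received. Minimizing the total UoI is a restless multi-armed bandit (RMAB) problem. Chen and Liew \cite{CL} relax the channel constraint, find the optimal relaxed (OR) policy, and round it to a feasible rule called the gain index policy. Their main result \cite[Theorems 5 and 6]{CL} is that the rounding loss per source vanishes in large systems.

The loss can be bounded by running the two policies side by side on the same randomness. In one slot, a source whose state differs in the two runs can take a channel from, or release a channel to, at most one other source. So the number of such sources at most doubles, apart from an $O(\sqrt M)$ fluctuation in demand. Over any fixed number of slots they remain a vanishing fraction, and discounting takes care of the later slots.

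\subsection{Literature Review}
The relaxation is due to Whittle \cite{Whittle}. The proof in \cite{CL} combines the central limit theorem, a Gaussian tail estimate, a resolvent identity, and a bound on the effect of one bandit on the value function of the whole system. The last bound is justified by an informal claim that the bandits become independent in the limit. We need none of these four steps.

The closest earlier results are \cite{BS} and \cite{HXCW}. Brown and Smith \cite[Proposition 5]{BS} bound the loss of a finite-horizon Lagrangian index policy by $O(\sqrt M)$, with a constant exponential in the horizon. The idea of letting a binomial fluctuation grow geometrically is theirs, as is breaking ties according to the relaxed policy. Zhang and Frazier \cite{ZF} discuss truncating such bounds to treat discounted problems. Hong \emph{et al.} \cite{HXCW} couple the real bandits with independent virtual ones that follow the relaxed policy, and count the disagreements. They do this for a different policy, which reads the virtual states. We apply their coupling to the index policy itself. An estimate of the Brown--Smith type then becomes a one-line inequality between the sizes of sets, valid on countable state spaces.

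For average cost, index policies are known to fail for some general RMABs \cite{WW,HXCW}. The standard positive results assume a finite state space and a globally attracting fluid equilibrium. They use fluid limits \cite{WW,Verloop,GGY} or de Finetti's theorem \cite{ABS}. Our counterexample shows that failure also occurs within the UoI model.

\subsection{Main Results}
We work in the setting of \cite[Section VI]{CL}. There, the OR policy is a threshold rule that meets the relaxed constraint, and the bandits are independent in its equilibrium. We obtain three results.

The first, Theorem \ref{thm:disc}, is the discounted theorem \cite[Theorem 5]{CL} under its original hypothesis of an equilibrium start. It holds for every discount factor and every tie-breaking rule, and it gives a rate. We also cover OR policies that randomize at the threshold, provided that ties at the threshold follow the randomization.

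The second, Theorem \ref{thm:counter}, is a counterexample to the average cost theorem \cite[Theorem 6]{CL}. That theorem therefore cannot be proved as stated.

The third, Theorem \ref{thm:ave}, recovers the average cost conclusion from every initial state, assuming stationary tie-breaking and a forgetting condition.

Section \ref{sec:problem} fixes the model and the two policies. Section \ref{sec:opt} contains the three theorems, and Section \ref{sec:con} closes the paper. Two routine verifications are in the appendices.

\subsection{Notations}
We write $e_k$ for the $k$-th unit vector, $|A|$ for the size of a set, and $A\triangle F$ for a symmetric difference. The span of a bounded function $f$ is $\spn(f)=\sup f-\inf f$.

\section{Problem Statement}\label{sec:problem}
\subsection{System Model}
Source $i\in\{1,\dots,M\}$ is an irreducible aperiodic chain on $N$ states with column-stochastic matrix $\mathbf T_i$. Its transmissions succeed with probability $\rho_i\in(0,1]$. The state of bandit $i$ is the monitor's belief $X_i(t)$ about this source, and its action is $u_i(t)\in\{0,1\}$. The passive action $0$ moves a belief $x$ to $\mathbf T_ix$. The active action $1$ moves it to $\mathbf T_ie_k$ with probability $\rho_ix_k$, and to $\mathbf T_ix$ with probability $1-\rho_i$. Call these kernels $P_i^0$ and $P_i^1$. Given the states and actions, the bandits move independently.

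Each bandit lives on a countable set of beliefs that is closed under these moves. The system state $X(t)$ lies in the product $\mathcal W$ of these sets. The cost of a slot is
\begin{align*}
\hat H(X(t))=\sum_{i=1}^M H(X_i(t)),\qquad 0\le H\le B\triangleq\log_2N,
\end{align*}
where $H$ is the Shannon entropy.

\subsection{RMAB Formulation}
A feasible policy activates exactly $m$ bandits in each slot, where $1\le m<M$. Its discounted and average costs are
\begin{align*}
J=\sum_{t\ge1}\beta^{t-1}E\hat H(X(t)),\qquad
G=\limsup_{n\to\infty}\frac1n\sum_{t=1}^nE\hat H(X(t)).
\end{align*}
We take $\beta\in(0,1)$, since all policies have the same cost when $\beta=0$. With $y_t=\sum_iu_i(t)$, the two relaxed problems require only
\begin{align}\label{eq:relax}
\sum_{t\ge1}\beta^{t-1}Ey_t=\frac m{1-\beta}
\qquad\text{and}\qquad
\lim_{n\to\infty}\frac1n\sum_{t=1}^nEy_t=m,
\end{align}
respectively. The superscripts $rel$, $opt$ and $ind$ mark the relaxed optimum, the feasible optimum and the cost of the gain index policy defined below. Thus
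\begin{align}\label{eq:order}
J_M^{rel}\le J_M^{opt}\le J_M^{ind},\qquad G_M^{rel}\le G_M^{opt}\le G_M^{ind}.
\end{align}

\subsection{The Gain Index Policy}\label{subsec:policy}
Let $\lambda$ be an optimal Lagrange multiplier for \eqref{eq:relax}. The value function of bandit $i$ is a bounded solution of
\begin{align}\label{eq:bellman}
V_i(x)+g_i=H(x)+\min_{u\in\{0,1\}}\{\lambda u+\beta P_i^uV_i(x)\}.
\end{align}
For discounted cost, $g_i=0$. For average cost we put $\beta=1$; then $g_i$ is the optimal average cost with charge $\lambda$, and $V_i$ is the differential value function.

\begin{definition}[Gain index policy \cite{CL}]
The gain index is $W_i=P_i^0V_i-P_i^1V_i$. In slot $t$, the policy ranks the bandits by decreasing $W_i(X_i(t))$ and activates the first $m$.
\end{definition}

The OR policy activates bandit $i$ exactly when $\beta W_i(X_i(t))\ge\lambda$, so it attains the minimum in \eqref{eq:bellman}. We keep the following setting of \cite[Section VI]{CL} throughout.
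\begin{itemize}
\item[1.] The equilibrium of the OR policy is $\zeta=\zeta_1\times\dots\times\zeta_M$, where $\zeta_i$ is an invariant law of bandit $i$ under that policy.
\item[2.] Started from $\zeta$, the OR policy meets the relaxed constraint \eqref{eq:relax}.
\item[3.] As $M$ grows, $m/M$ is fixed and the bandits form finitely many classes in fixed proportions. The kernels and $\zeta_i$ depend only on the class. Hence $h\triangleq\frac1M\sum_iE_{\zeta_i}H$ does not depend on $M$.
\end{itemize}

Call a bandit \emph{flagged} if the OR rule, applied to its current state, would activate it. Flagged bandits have strictly larger indices than the others. Therefore, however ties are broken, the gain index policy has the property that
\begin{align}\label{eq:nested}
\text{the activated set contains, or is contained in, the flagged set.}
\end{align}

For some values of $m/M$, the relaxed constraint can be met only by randomizing. We therefore also allow the OR rule to decide a bandit with $\beta W_i(x)=\lambda$ by an independent coin, whose bias depends on the class and on $x$. In this extension we require ties at the threshold to be broken in favor of flagged bandits, so that \eqref{eq:nested} still holds.

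The following lemma is the usual weak duality bound.

\begin{lemma}\label{lem:dual}
Started from $\zeta$, the OR policy has $Ey_t=m$ and $E\hat H(X(t))=Mh$ for all $t$. In the discounted problem started from $\zeta$, $J_M^{rel}=Mh/(1-\beta)$. In the average cost problem, $G_M^{rel}\ge Mh$ from every initial state.
\end{lemma}
\begin{IEEEproof}
Sum \eqref{eq:bellman} along a trajectory, as written out in Appendix I.
\end{IEEEproof}

\section{Asymptotic Optimality}\label{sec:opt}
\subsection{The Discounted Cost Problem}
The hypothesis of \cite[Theorem 5]{CL} is an equilibrium start.

\begin{assumption}\label{as:start}
$X(1)$ has law $\zeta$.
\end{assumption}

The next proposition is the main step. It holds for the indices of either criterion.

\begin{proposition}\label{pro:couple}
Under Assumption \ref{as:start}, the gain index policy satisfies, for all $t\ge1$,
\begin{align*}
\left|\frac1ME\hat H(X(t))-h\right|\le B\min\left\{1,\frac{2^{t-1}}{\sqrt{4M}}\right\}.
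\end{align*}
\end{proposition}
\begin{IEEEproof}
Run the gain index policy and the OR policy from the same initial state. Generate the transition of bandit $i$ in slot $t$, and its coin if it has one, from independent uniform variables shared by the two runs. A bandit with the same state and action in both runs then has the same next state in both.

Let $D_t$ be the set of bandits whose states differ in slot $t$, so that $D_1=\emptyset$. Let $A_t$ and $F_t$ be the activated and flagged sets of the index run, and let $R_t$ be the activated set of the OR run. Equal states give equal flags, so $F_t\triangle R_t\subseteq D_t$. A bandit outside $D_t\cup(A_t\triangle F_t)$ thus has the same state and action in both runs, and lies outside $D_{t+1}$. By \eqref{eq:nested}, $|A_t\triangle F_t|=\big||F_t|-m\big|$. Hence
\begin{align}\label{eq:double}
|D_{t+1}|\le|D_t|+\big||F_t|-m\big|\le2|D_t|+\big||R_t|-m\big|.
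\end{align}
The bandits of the OR run are independent, so $|R_t|$ is a sum of $M$ independent indicators. Its mean is $m$ by Lemma \ref{lem:dual}, and its variance is at most $M/4$. Thus $E\big||R_t|-m\big|\le\sqrt M/2$, and induction gives
\begin{align*}
E|D_t|\le(2^{t-1}-1)\sqrt M/2.
\end{align*}
Also $|D_t|\le M$. The costs of the two runs in slot $t$ differ by at most $B|D_t|$, and the OR run has expected cost $Mh$.
\end{IEEEproof}

\begin{theorem}\label{thm:disc}
Let $\beta\in(0,1)$, and choose any $\gamma\in(0,1]$ with $2^\gamma\beta<1$. Under Assumption \ref{as:start},
\begin{align*}
0\le\frac{J_M^{ind}-J_M^{rel}}M\le\frac{B}{1-2^\gamma\beta}\,(4M)^{-\gamma/2}.
\end{align*}
In particular,
\begin{align*}
\lim_{M\to\infty}\frac{J_M^{ind}}M=\lim_{M\to\infty}\frac{J_M^{opt}}M=\lim_{M\to\infty}\frac{J_M^{rel}}M=\frac h{1-\beta}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
Since $\min\{1,z\}\le z^\gamma$, the bound of Proposition \ref{pro:couple} is at most $B\,2^{\gamma(t-1)}(4M)^{-\gamma/2}$. Multiply by $\beta^{t-1}$, sum over $t$, and use Lemma \ref{lem:dual} and \eqref{eq:order}.
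\end{IEEEproof}

\subsection{The Average Cost Problem}
Theorem 6 of \cite{CL} asserts that $G_M^{ind}/M$, $G_M^{opt}/M$ and $G_M^{rel}/M$ have a common limit. It expressly drops Assumption \ref{as:start}, and the model allows $\rho_i=1$. The assertion fails because one class of sources can stay synchronized forever.

\begin{theorem}\label{thm:counter}
There are two irreducible aperiodic sources on a common finite state space with the following property. For any $r\ge1$, take $2r$ copies of the first, $3r$ copies of the second, and $m=2r$ reliable channels. Suppose that every source has just been observed at the start. Then, for every optimal multiplier and every tie-breaking rule,
\begin{align*}
G_M^{rel}=G_M^{opt}=27r,\qquad G_M^{ind}=28r.
\end{align*}
\end{theorem}
\begin{IEEEproof}
Each source is a $20$-bit shift register. In every slot it drops its $w$ oldest bits and appends $w$ independent fair bits, with $w=5$ in class I and $w=2$ in class II. After ten steps the state is uniform whatever the start, so both chains are irreducible and aperiodic. If the last observation has age $a\ge1$, the UoI is $c(a)=\min\{wa,20\}$. Activation makes the next age $1$.

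Appendix II solves \eqref{eq:bellman} for these sources. The optimal multipliers are the $\lambda\in[6,12]$. The OR policy serves class I at age $2$ and class II at age $3$. As functions of age, the indices satisfy
\begin{align}\label{eq:rank}
W_{\rm II}(1)<W_{\rm I}(1)<W_{\rm II}(2)<W_{\rm II}(3)<\min\{W_{\rm I}(2),W_{\rm II}(4)\}.
\end{align}

In the OR equilibrium, the last observation is uniform and the age is uniform on $\{1,2\}$ or $\{1,2,3\}$, according to the class. The expected number of channels used is $2r/2+3r/3=m$, and
\begin{align*}
Mh=r(5+10)+r(2+4+6)=27r.
\end{align*}
A feasible policy attains this average cost by serving $r$ sources of each class per slot, in rotation. By Lemma \ref{lem:dual}, $G_M^{rel}=G_M^{opt}=27r$.

Under the gain index policy, \eqref{eq:rank} forces the following trajectory.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Slot & Class I age & Class II ages & Activated & Cost\\ \hline
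$1$ & $1$ & $3r$ at $1$ & all of I & $16r$\\ \hline
$2$ & $1$ & $3r$ at $2$ & $2r$ of II & $22r$\\ \hline
$3,5,\dots$ & $2$ & $2r$ at $1$, $r$ at $3$ & all of I & $30r$\\ \hline
$4,6,\dots$ & $1$ & $2r$ at $2$, $r$ at $4$ & II: $r$ at $4$, $r$ at $2$ & $26r$\\ \hline
\end{tabular}
\end{center}
The last two rows alternate forever, so $G_M^{ind}=28r$.
\end{IEEEproof}

An additional hypothesis is therefore needed. For $Y\in\mathcal W$, let
\begin{align*}
C_n(Y)=E\left[\sum_{t=1}^n\hat H(X(t))\,\Big|\,X(1)=Y\right]
\end{align*}
be the $n$-slot cost of the gain index policy in the system of size $M$. The next assumption says that the policy forgets its initial state.

\begin{assumption}\label{as:forget}
$\displaystyle\inf_{n\ge1}\ \limsup_{M\to\infty}\ \frac{\spn(C_n)}{nM}=0$.
\end{assumption}

\begin{theorem}\label{thm:ave}
Let ties be broken by a stationary, possibly randomized, rule. Write $\mathbf P^{ind}$ for the resulting transition matrix on $\mathcal W$. The following hold for every initial state.
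\begin{itemize}
\item[1.] Under Assumption \ref{as:forget}, $G_M^{ind}/M$, $G_M^{opt}/M$ and $G_M^{rel}/M$ all converge to $h$.
\item[2.] Suppose that for each $M$ there are a constant $\hat g$ and a function $\hat Z$ on $\mathcal W$ with
\begin{align}\label{eq:poisson}
\hat Z+\hat g=\hat H+\mathbf P^{ind}\hat Z,\qquad\spn(\hat Z)\le KM,
\end{align}
where $K$ does not depend on $M$. Then Assumption \ref{as:forget} holds, and
\begin{align*}
0\le\frac{G_M^{ind}-G_M^{rel}}M\le\frac{4K+2B}{\log_2M}.
\end{align*}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
By the Markov property, every block of $n$ slots has expected cost at most $\sup C_n\le E_\zeta C_n+\spn(C_n)$. Proposition \ref{pro:couple} gives $E_\zeta C_n\le nMh+2^{n-1}B\sqrt M$. With Lemma \ref{lem:dual} and \eqref{eq:order},
\begin{align}\label{eq:block}
h\le\frac{G_M^{rel}}M\le\frac{G_M^{opt}}M\le\frac{G_M^{ind}}M\le h+\frac{\spn(C_n)}{nM}+\frac{2^{n-1}B}{n\sqrt M}.
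\end{align}
For statement 1, let $M\to\infty$ and then take the infimum over $n$. For statement 2, iterating \eqref{eq:poisson} gives $C_n=n\hat g+\hat Z-(\mathbf P^{ind})^n\hat Z$, so $\spn(C_n)\le2KM$ for all $n$. Now take $n=\lceil\frac12\log_2M\rceil$ in \eqref{eq:block}.
\end{IEEEproof}

\subsection{Discussion}
The average cost proof in \cite[Appendix IV-D]{CL} starts from a solution of the equation in \eqref{eq:poisson}. It asserts that this solution is a sum of $M$ bounded terms, and it needs the bound to be uniform in $M$. This implies \eqref{eq:poisson}. Theorem \ref{thm:ave} thus proves the original conclusion whenever that unproved property holds, and Theorem \ref{thm:counter} shows that the property can fail.

The proofs of Theorems \ref{thm:disc} and \ref{thm:ave} use neither the concavity of entropy nor the form of the belief kernels. In the setting of Section \ref{subsec:policy}, they apply unchanged to any RMAB with countable state spaces and state costs in $[0,B]$. This covers the extension to bounded costs in \cite[Section V-C]{CL}.

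\section{Conclusion}\label{sec:con}
Asymptotic optimality of the gain index policy for discounted cost, from the equilibrium start, reduces to inequality \eqref{eq:double} and a variance bound. For average cost the unconditional statement is false. The same inequality proves it under stationary tie-breaking and Assumption \ref{as:forget}.

Our counterexample uses reliable channels and a synchronized start. We have not determined whether Assumption \ref{as:forget} can be dropped for UoI scheduling when all channels are unreliable, or when the system starts from $\zeta$.

\section*{Appendix I}
\subsection*{Proof of Lemma \ref{lem:dual}}
\begin{IEEEproof}
Since $\zeta$ is invariant, $Ey_t$ and $E\hat H(X(t))$ do not depend on $t$ under the OR policy. They equal $m$ by \eqref{eq:relax} and $Mh$ by the definition of $h$. Under any policy, \eqref{eq:bellman} gives
\begin{align*}
E[H(X_i(t))+\lambda u_i(t)]\ge g_i+EV_i(X_i(t))-\beta EV_i(X_i(t+1)),
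\end{align*}
with equality under the OR policy. Take a policy that satisfies \eqref{eq:relax}, multiply by $\beta^{t-1}$, and sum over $i$ and over $t\le n$. The terms in the bounded functions $V_i$ telescope.

If $\beta<1$, letting $n\to\infty$ gives $J\ge\sum_iEV_i(X_i(1))-\lambda m/(1-\beta)$. From $\zeta$, the OR policy attains equality and costs $Mh/(1-\beta)$.

If $\beta=1$, dividing by $n$ and letting $n\to\infty$ gives $G\ge\sum_ig_i-\lambda m$ from every initial state. The OR policy started from $\zeta$ attains equality, so the right side is $Mh$.
\end{IEEEproof}

\section*{Appendix II}
\subsection*{The Indices in Theorem \ref{thm:counter}}
For functions of age, \eqref{eq:bellman} reads
\begin{align}\label{eq:age}
V(a)+g=c(a)+\min\{\lambda+V(1),\,V(a+1)\}.
\end{align}
Let $p=2$ for class I and $p=3$ for class II, and put
\begin{align*}
g=\frac1p\Big(\lambda+\sum_{a=1}^pc(a)\Big),\qquad
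V(a)=\lambda+\sum_{j=a}^{\max\{a,p\}}(c(j)-g).
\end{align*}
Then $V$ is bounded, $V(1)=0$, $g_{\rm I}=(15+\lambda)/2$ and $g_{\rm II}=4+\lambda/3$. For $\lambda\in[6,12]$, both classes satisfy $c(p)\le g\le c(p+1)$. Since $c$ is nondecreasing, $V(a+1)\le\lambda$ for $a<p$ and $V(a+1)\ge\lambda$ for $a\ge p$. Substitution now verifies \eqref{eq:age}, with the passive action for $a<p$ and the active action for $a\ge p$.

The index is $W(a)=V(a+1)-V(1)$, so
\begin{gather*}
W_{\rm I}(1)=\frac{5+\lambda}2,\qquad W_{\rm I}(2)=\frac{15+\lambda}2,\\
W_{\rm II}(1)=2+\frac\lambda3,\quad W_{\rm II}(2)=2+\frac{2\lambda}3,\quad
W_{\rm II}(3)=4+\frac{2\lambda}3,\quad W_{\rm II}(4)=6+\frac{2\lambda}3.
\end{gather*}
These values satisfy \eqref{eq:rank} throughout $[6,12]$. For $\lambda\in(6,12]$, the rule $W\ge\lambda$ activates exactly the ages $a\ge p$. For $\lambda=6$, class II has a tie at age $2$, which the OR policy resolves as passive.

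It remains to identify the optimal multipliers. They are the maximizers of
\begin{align*}
l(\lambda)=2r\,g_{\rm I}(\lambda)+3r\,g_{\rm II}(\lambda)-2r\lambda,
\end{align*}
where $g_{\rm I}(\lambda)$ and $g_{\rm II}(\lambda)$ are the optimal average costs with charge $\lambda$. The solution above gives $l=27r$ on $[6,12]$. For any $\lambda$, serving class I with period $2$ and class II with period $2$ or $4$ gives
\begin{align*}
l(\lambda)\le r\min\{24+\lambda/2,\ 30-\lambda/4\}.
\end{align*}
This is less than $27r$ outside $[6,12]$, so the set of maximizers is exactly $[6,12]$.

\end{document}
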